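# Constant-Competitive Platoon Formation with Private Exit Times: Point Vehicles on an Open Highway

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that spends energy to join a platoon does not know whether its partners will stay long enough to repay it. We show that this ignorance, together with decentralization, costs only a constant factor. We consider point vehicles with bounded speed and acceleration that may pass one another, share a nominal cruise speed, and enter and leave a highway at arbitrary predetermined times. The cost is the drag energy in excess of ideal drafting, with distance credited at its marginal energy price. We give a randomized law that uses no exit times and consults a bounded number of neighboring platoons. Its expected cost is at most a constant times that of the best centralized plan made in hindsight, plus a constant per vehicle. The constants are very large, but they do not depend on the number $N$ of vehicles, the road length, or the horizon. In contrast, every law that never accelerates and does not foresee exits has competitive ratio $\Omega(N^{1/4})$.

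## I. Introduction

Open multi-agent systems must commit energy to cooperation without knowing how long it will last. Highway platooning is a clear example, since closing a gap costs energy now and pays off only while both parties remain on the road. Beaver and Malikopoulos [1] studied this setting with private exit times. Because a vehicle cannot evaluate the trade-off, they forbade it to increase its drag. They proved that the resulting controller never accelerates, and they gave a sufficient condition for a platoon to form. A related analysis treats flight formations [2]. These results leave open how close a decentralized, private law can come to the minimum energy.

Other work assumes more information or a traffic model. With known itineraries, van de Hoef et al. [3] combine pairwise plans by a centralized heuristic. Liang et al. [4] optimize the meeting of two vehicles and coordinate larger fleets pairwise. Distributed schemes have been evaluated by simulation [5], [6], and optimal release policies are known for trucks that arrive randomly at a hub [7]. We know of no earlier law for forming platoons on the road whose excess energy is provably within a fleet-independent factor of the optimum.

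In this article, we construct such a law for point vehicles that may pass, have a common cruise speed, and pay for delay through a price (Theorem 1). The bound holds in expectation on every fixed instance, up to an additive constant per vehicle. A variant that consults only adjacent platoons loses a logarithmic factor (Theorem 2). Conversely, never accelerating costs a factor $\Omega(N^{1/4})$ when exits are not foreseen, even under centralized control (Theorem 3).

Several ingredients have precedents. Our cost is closely related to the branched transport functional whose offline minimizers were studied by Goldman [8], and the pairwise merging plan in Section IV is the dyadic construction used there. Moving at a rate inversely proportional to distance follows the Harmonic algorithm [9], and the potential method follows [10]. Coester et al. [11] use state-dependent Poisson clocks to obtain an $O(k)$ ratio for clustering with $k$ moving centers. In our problem the clients themselves move, and the number of clusters is part of the cost. The main new step is a pair of potentials that together avoid a loss at every length scale.

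Section II states the model. Section III presents the law and its guarantees, Section IV proves the lower bound, and Section V discusses limitations.

## II. Problem Formulation

An *instance* consists of $N$ vehicles. Vehicle $i$ is present during a bounded interval $[t_i^0,t_i^f)$ and enters with a given position and an admissible speed. It obeys
$$\dot p_i=v_i,\quad \dot v_i=a_i,\quad v_{\min}\le v_i\le v_{\max},\quad a_{\min}\le a_i\le a_{\max},\tag{1}$$
where $v_{\min}>0$ and $a_{\min}<0<a_{\max}$. A *plan* is a choice of such trajectories for all vehicles.

**Assumption 1.** Vehicles are points and may pass one another. Communication is instantaneous and has unlimited range.

Thus the members of a platoon share a position, as in the coordination model of [3]. The single-lane safety constraint of [1] is not imposed.

Let $s_i\in[0,\infty]$ be the distance from vehicle $i$ to the vehicle ahead, with ties in position ordered by index. Let $P(v_i,s_i)$ be the power that it loses to drag, and put $P_0(v)=P(v,0)$.

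**Assumption 2.** On $[v_{\min},v_{\max}]$, $P_0$ has a continuous positive second derivative. There are $R,c_1,c_2>0$ such that
$$c_1\min\{1,s/R\}\le P(v,s)-P_0(v)\le c_2 .$$

This covers a decaying wake such as $P=cv^3(1-\eta e^{-s/R})$ with $0<\eta<1$. It also covers a discount granted only at $s=0$. We choose the unit of length so that $R=1$.

**Assumption 3.** The vehicles share a cruise speed $\bar v\in(v_{\min},v_{\max})$. The instance does not depend on the controller's random choices.

The *excess energy* of a plan is
$$J=\sum_i\int_{t_i^0}^{t_i^f}\Big[P(v_i,s_i)-P_0(\bar v)-P_0'(\bar v)(v_i-\bar v)\Big]dt .\tag{2}$$
The second term removes the energy of ideal drafting, without which a constant ratio would be trivial. The third term prices distance, so that a vehicle is not rewarded for simply covering less ground. Any deadline that can be met at speed $v_{\min}$ is met automatically, and we do not impose tighter ones. We write $J^*$ for the infimum of $J$ over all plans.

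From now on we use the moving coordinates $z_i=p_i-\bar vt$. For a finite nonempty set $Z\subset\mathbb R$, define
$$q(Z)=1+\sum_{\text{gaps } g\text{ of }Z}\min\{1,g\},$$
where the sum is over the distances between consecutive points. Put $q(\emptyset)=0$. Adding a point raises $q$ by an amount in $[0,1]$. If $Z(t)$ is the set of occupied positions and $\|\cdot\|$ is the Euclidean norm over the vehicles present, Assumption 2 gives constants $c_3,c_4>0$ with
$$c_3\int\big(q(Z)+\|\dot z\|^2\big)dt\le J\le c_4\int\big(|Z|+\|\dot z\|^2\big)dt .\tag{3}$$

A law is *nonanticipative* if it uses only its own random choices and the entries and exits that have already occurred.

**Problem 1.** Find a decentralized nonanticipative law such that $\mathbb EJ\le C(J^*+N)$ on every instance, where $C$ depends only on the *physical parameters*: $P$, $\bar v$, and the bounds in (1).

## III. Decentralized Control with Random Joins

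Let $U=\min\{v_{\max}-\bar v,\bar v-v_{\min}\}$, $V=v_{\max}-v_{\min}$, and $\bar a=\min\{a_{\max},-a_{\min}\}$.

**Definition 1.** The vehicles present are partitioned into *groups*. Each group has a *station*, which is a fixed point of the moving frame. There are two kinds of *maneuver*.

- An entering vehicle returns to speed $\bar v$ with acceleration $\pm\bar a$. It immediately forms a group, stationed where this maneuver will end. If that station already exists, the vehicle enters its group.
- A group of $m$ vehicles *joins* another group whose station is at distance $g$. Its vehicles become members of that group immediately. They travel together to the new station, from rest to rest in the moving frame, as quickly as $|a_i|\le\bar a$ and $|\dot z_i|\le U/\sqrt m$ permit.

A group is *busy* if one of its members is maneuvering, and *idle* otherwise. Vehicles that are not maneuvering cruise at $\bar v$, and empty groups are deleted.

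Every maneuver satisfies (1), and a join lasts at most $\sqrt m\,g/U+U/\bar a$.

Let $x_1<\dots<x_n$ be the current stations, with groups $G_j$ of size $m_j$. Under our law, each idle group $j$ joins group $k$ at the Poisson rate
$$\frac{\kappa\lambda_{jk}}{\sqrt{m_j}\,|x_j-x_k|}.\tag{4}$$
To define the weights, fix a small $\epsilon>0$ with $1/\epsilon$ an integer, and put
$$K=24/\epsilon,\qquad \ell=2K,\qquad \Lambda=8\ell^2/\epsilon^2 .$$
Group $j$ *prefers* the side on which the $\ell$th station is nearer. A missing station is infinitely distant, and ties go forward. For $1\le|j-k|\le\ell$, set
$$\lambda_{jk}=\frac{\epsilon}{(j-k)^2}+\mathbf 1\{k\text{ is adjacent to }j\text{ on its preferred side}\}.\tag{5}$$
All other weights are zero. We call the two terms *exploratory* and *preferred*. The exploratory weights of a group sum to at most $4\epsilon$.

A group therefore needs only its own size, the positions of $2\ell$ neighboring stations, and notice of incoming vehicles.

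### A. Two Potentials

Fix any comparison plan, with moving coordinates $y_i(t)$ and set of positions $Y(t)$. Write $q=q(Y)$, and let $b$ be the number of maneuvers in progress. At most $b$ groups are busy. In estimates at a fixed time we assume $n\ge1$, so that $q\ge1$. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

A *cell* is an interval $I=[u2^k,(u+1)2^k)$ with integers $u$ and $k\ge0$. For $L\ge1$, it is *$L$-active* for $Z$ if two points of $Z$ within distance $L|I|$ of $I$ are at least $|I|/L$ apart. The following count is a one-dimensional relative of the size bound for well-separated pair decompositions [12].

**Lemma 1.** At most $O(L^3q(Z))$ cells are $L$-active for $Z$.

*Proof.* Let an active cell $I$ charge $Lg/|I|$ to each gap of length $g$ between its two points. Its charges total at least 1. A given gap is charged by $O(L)$ cells of each length, and only at lengths at least $\max\{1,g/(3L)\}$. Summing the geometric series, the gap receives $O(L^3\min\{1,g\})$. ∎

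**Definition 2.** The first potential is
$$\Phi=\sum_j\Phi_j,\qquad \Phi_j=\Big(\sum_{i\in G_j}\big[1+(x_j-y_i)^2\big]\Big)^{1/2}.$$
For a cell $I$ of length $r$ and a vehicle $i\in G_j$, let
$$h_{iI}=\max\Big\{0,\ \min\Big\{1-\frac{\operatorname{dist}(x_j,I)}r,\ \frac{|x_j-y_i|}r-3,\ 10-\frac{|x_j-y_i|}r\Big\}\Big\}.$$
The second potential is
$$\Psi=\sum_I\Psi_I,\qquad \Psi_I=|I|\Big(\sum_ih_{iI}^4\Big)^{1/2}.$$

The potential $\Phi$ rewards merging. However, a few members with very distant $y_i$ can dominate $\Phi_j$ and hide the progress of the others. The potential $\Psi$ records that progress by treating each length scale separately.

We have $0\le h_{iI}\le1$, and $h_{iI}$ is $1/r$-Lipschitz in $x_j$ and in $y_i$. It is positive only if
$$\operatorname{dist}(x_j,I)<r\quad\text{and}\quad 3r<|x_j-y_i|<10r.\tag{6}$$
For each vehicle, this allows at most three cells of each of two lengths. Call $I$ *occupied* if $\Psi_I>0$. Put $e_{iI}=|I|h_{iI}^2/\Psi_I$ for occupied cells and $e_{iI}=0$ otherwise. Since $\sum_ie_{iI}^2\le1$, two applications of the Cauchy–Schwarz inequality give
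$$\sum_{I\in\mathcal I}\sum_ie_{iI}w_i\le\sqrt{6|\mathcal I|}\,\|w\|\tag{7}$$
for every finite family $\mathcal I$ and vector $w$. By (6), occupied cells are 11-active for $\{x_1,\dots,x_n\}\cup Y$. Hence there are $O(n+q)$ of them.

We also use the notation
$$d_j=\operatorname{dist}(x_j,Y),\qquad \rho_j=\frac{\Phi_j}{\sqrt{m_j}}\ge\max\{1,d_j\},\qquad \gamma_{jk}=\frac{\min\{\rho_j,\rho_k\}}{|x_j-x_k|}.$$
For a potential $W$, let $\partial_{jk}W$ be its change when $j$ joins $k$, divided by $\sqrt{m_j}|x_j-x_k|$. By (4), joins change $W$ at the expected rate $\kappa\mathcal DW$, where
$$\mathcal DW=\sum_{j\text{ idle}}\sum_k\lambda_{jk}\,\partial_{jk}W .$$

**Lemma 2.** Let $j$ join $k$, and write $m=m_j$ and $g=|x_j-x_k|$.

(a) We have $\partial_{jk}\Phi\le1$. If $m_j\le m_k$, then $\partial_{jk}\Phi\le1-\gamma_{jk}/2$.

(b) For a cell of length $r$, the increase of $\Psi_I$ is at most
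$$\min\Big\{r\sqrt m,\ \ 2g\sum_{i\in G_j}e_{iI}+\frac{3\sqrt m\,g^2}{r}\Big\},\tag{8}$$
where $e_{iI}$ is evaluated before the join. There is no increase unless some $i\in G_j$ has $h_{iI}>0$ afterward.

*Proof.* (a) By the triangle inequality, the merged group contributes at most
$$\sqrt m\,g+\big(\Phi_j^2+\Phi_k^2\big)^{1/2}\le\sqrt m\,g+\Phi_j+\Phi_k-\tfrac12\min\{\Phi_j,\Phi_k\}.$$
If $m_j\le m_k$, the minimum is at least $\sqrt m\,g\gamma_{jk}$.

(b) The first bound and the last statement hold because only the entries in $G_j$ change, and they stay in $[0,1]$.

For the second bound, write $h=(h_{iI})_i$, $e=(e_{iI})_i$, and $\delta=(g/r)\mathbf 1_{G_j}$, and multiply vectors entrywise. The new vector is at most $h+\delta$, so the new value of $\Psi_I/r$ is at most $\|h^2+2h\delta\|+\|\delta^2\|$. Expanding the square and using $\sqrt{u^2+w}\le u+w/(2u)$ gives
$$\|h^2+2h\delta\|\le\|h^2\|+2\langle e,h\delta\rangle+2\langle e,\delta^2\rangle\le\|h^2\|+2\langle e,\delta\rangle+2\|\delta^2\|.$$
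This also holds when $h=0$. Finally, $\|\delta^2\|=\sqrt m\,g^2/r^2$. ∎

The next lemma reduces Problem 1 to an inequality about a single configuration.

**Lemma 3.** Consider the law (4) with any weights satisfying $\sum_k\lambda_{jk}\le2$. Let $W=\Phi+\mu\Psi$ with $0\le\mu\le1$. Suppose that $\theta,A>0$ and $A'\ge1$ satisfy
$$\mathcal DW\le-\theta n+Ab+A'q\tag{9}$$
at all times and for every comparison plan. If $\kappa=\theta U/(4A)$, then $\mathbb EJ\le C(A'J^*+N)$, where $C$ depends only on $\theta$, $A$, and the physical parameters.

*Proof.* Here $C$ denotes any constant with this dependence. All stations belong to a finite set determined by the instance, and there are at most $N$ joins. Hence the rates are bounded, and the expectation of a sum over joins is the expected time integral of its rate. The bound on the duration of a join then gives
$$\mathbb E\int b\,dt\le\frac{2\kappa}U\,\mathbb E\int n\,dt+CN=\frac{\theta}{2A}\,\mathbb E\int n\,dt+CN.\tag{10}$$

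An exit cannot increase $W$. An entering vehicle is within $V^2/(2\bar a)$ of its station in the comparison plan, so it increases $W$ by at most $C$.

Between events, only the $y_i$ move. Almost everywhere, $\dot\Phi\le\sqrt n\,\|\dot y\|$ and $\dot\Psi_I\le2\sum_ie_{iI}|\dot y_i|$. Applying (7) to the occupied cells,
$$\dot W\le O\big(\sqrt{n+q}\,\|\dot y\|\big)\le\frac{\kappa\theta}4(n+q)+C\|\dot y\|^2 .$$
Since $W=0$ before the first entry and after the last exit,
$$0\le CN+\mathbb E\int\Big[-\frac{3\kappa\theta}4n+\kappa Ab+CA'q+C\|\dot y\|^2\Big]dt .$$
Substitute (10) and apply the lower bound in (3) to the comparison plan. Taking the infimum over comparison plans gives $\mathbb E\int n\,dt\le C(A'J^*+N)$.

Under the law, $|Z|\le n+b$ and $\|\dot z\|^2\le V^2b$. The upper bound in (3), together with (10), completes the proof. ∎

### B. The Drift Inequality

We now prove (9) for the weights (5). Call the gap between stations $j$ and $j+1$ *rich* if $\gamma_{j,j+1}\ge K$, and let $n_r$ be the number of rich gaps.

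**Definition 3.** Station $j$ is *regular* if the following hold.

1. Neither gap next to $j$ is rich. Among the gaps within $\ell$ places of $j$ (up to $2\ell$ in all), fewer than $K$ are rich.
2. We have $d_j\ge8$. Stations $j-\ell,\dots,j+\ell$ exist and are idle. They lie strictly on one side of a point $y^\circ\in Y$ that is a nearest point of $Y$ to each of them.
3. With $D_j=\max\{d_{j-\ell},d_{j+\ell}\}$, no $y'\in Y$ satisfies $d_j/\Lambda\le|y'-y^\circ|\le\Lambda D_j$.

When discussing one regular station, we reflect the line if necessary so that $y^\circ<x_{j-\ell}$. Then $d_k=x_k-y^\circ$ for $|k-j|\le\ell$.

**Lemma 4.** At most $6n_r+O_\epsilon(q+b)$ stations are not regular. Every regular station prefers the side of $y^\circ$.

*Proof.* Condition 1 fails at no more than $2n_r+2\ell n_r/K=6n_r$ stations.

Next, consider stations that satisfy condition 1 but not condition 2. The 8-neighborhood of $Y$ has measure at most $16q$ and components of length at least 16, so it is covered by $O(q)$ unit intervals. A gap that is not rich is longer than $1/K$. Thus $O(Kq)$ of these stations have $d_j<8$.

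The others lie in components of $\mathbb R\setminus Y$ of length at least 1. Cutting the bounded components at their midpoints produces at most $2q$ pieces. In each piece, all but at most $2\ell$ stations have $\ell$ neighbors on both sides within the piece. Busy groups exclude at most $(2\ell+1)b$ further stations.

Finally, suppose that only condition 3 fails at $j$, because of $y'$. Choose $\tau\in[d_j,D_j]$ with $\tau/\Lambda\le|y'-y^\circ|\le\Lambda\tau$. Charge $j$ to the cell $I$ that contains $y^\circ+\tau\in[x_j,x_{j+\ell}]$ and has $\tau/4<|I|\le\tau/2$. This cell is $8\Lambda$-active for $Y$, so Lemma 1 leaves $O_\epsilon(q)$ possible cells.

A cell is charged by $O(\ell)$ stations outside it. A charging station inside $I$ has $d_j\ge\tau-|I|\ge|I|$. Its outer gap is not rich, and is therefore longer than $|I|/K$. Hence there are $O(K)$ such stations, and the count follows.

For the second statement, suppose $x_{j+\ell}-x_j\le x_j-x_{j-\ell}$. Then the $2K$ gaps between $x_j$ and $x_{j+\ell}$ have total length less than $d_j$. At least $K$ of them have length at most $d_j/K$. These gaps are rich, contrary to condition 1. ∎

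By condition 3, each member $i$ of a regular group $j$ is of one of two kinds.

- It is *near* if $|y_i-y^\circ|<d_j/\Lambda$. Then $y_i\le y^\circ$, because $y^\circ$ is nearest to $x_j$.
- It is *far* if $|y_i-y^\circ|>\Lambda D_j$. Then
$$|x_k-y_i|\ge\Lambda D_j/2\qquad\text{for }|k-j|\le\ell.\tag{11}$$

Let $f_j$ be the fraction of far members. A regular station is *good* if $f_j<\epsilon^2$ and *displaced* otherwise. A good station is *isolated* if $d_{j-1}\le d_j/1000$ and $d_{j+1}\ge1000\,d_j$. Let $n'$ be the number of all stations that are not isolated. We show that $\Phi$ pays for these stations and that $\Psi$ pays for the isolated ones.

**Lemma 5.** For sufficiently small $\epsilon$,
$$\mathcal D\Phi\le6\epsilon n-\frac{\sqrt\epsilon}{128}\,n'+O_\epsilon(q+b).$$

*Proof.* First consider the preferred join of a good station $j$, which goes to $j-1$. Write $m=m_j$ and $g=x_j-x_{j-1}\le d_j$. Let $\Phi_j'$ be $\Phi_j$ with $x_j$ replaced by $x_{j-1}$. Then $\Phi_j'\le\Phi_j+\sqrt m\,g\le2\Phi_j$, and the join changes $\Phi$ by at most
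$$\Phi_j'-\Phi_j=-\frac{g}{\Phi_j+\Phi_j'}\sum_{i\in G_j}(x_j+x_{j-1}-2y_i).$$
Each near member contributes at least $d_j$ to the sum. By Cauchy–Schwarz, the far members together contribute at most $\sqrt{f_jm}\,(\Phi_j+\Phi_j')$ in absolute value. Therefore
$$\partial_{j,j-1}\Phi\le\sqrt{f_j}-\frac{(1-f_j)d_j}{3\rho_j}\le\epsilon-\frac{d_j}{4\rho_j}.$$

Let $n_0$ be the number of stations that are not good. Applying Lemma 2(a) to all the remaining terms of $\mathcal D\Phi$ yields
$$\mathcal D\Phi\le5\epsilon n+n_0-\sum_{j\text{ good}}\frac{d_j}{4\rho_j}-\sum_{\{j,k\}}\frac{\epsilon\gamma_{jk}}{2(j-k)^2}.\tag{12}$$
The last sum runs over pairs of idle stations at most $\ell$ places apart. We use three disjoint families of such pairs.

*Rich gaps.* At least $n_r-2b$ rich gaps have two idle ends. Each contributes at least $\epsilon K/2=12$.

*Displaced pairs.* List the displaced stations in order, and let $n_d$ be their number. At least $n_d-1-n/\ell$ consecutive pairs in this list are at most $\ell$ places apart. Such a pair has $|x_j-x_k|\le\min\{D_j,D_k\}$. By (11), $\rho_j\ge\epsilon\Lambda D_j/2$, and likewise for $k$. Hence $\gamma_{jk}\ge\epsilon\Lambda/2$, and the pair contributes at least $\epsilon^2\Lambda/(4\ell^2)=2$. Since $\gamma_{jk}\ge K$, condition 1 shows that the two stations are not adjacent.

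Lemma 4 gives $n_0\le6n_r+n_d+O_\epsilon(q+b)$. These two families therefore contribute at least $2n_0-\epsilon n-O_\epsilon(q+b)$.

*Moderate gaps.* Call a gap *moderate* if both ends are good and their distances to $Y$ differ by a factor of at most 1000. Such a gap is not rich. Let $j$ be its end with smaller $\rho$. The gap has length at most $1000\,d_j$. Assign to it its own term in (12) and half of the term of $j$. By the arithmetic–geometric mean inequality, it receives at least
$$\frac{\epsilon\rho_j}{2000\,d_j}+\frac{d_j}{8\rho_j}\ge\frac{\sqrt\epsilon}{64}.$$

If there are $M$ moderate gaps, we conclude that
$$\mathcal D\Phi\le6\epsilon n-n_0-\frac{\sqrt\epsilon}{64}M+O_\epsilon(q+b).$$
A station that is not isolated is either not good, adjacent to a station that is not good, or an end of a moderate gap. Thus $n'\le3n_0+2M$, and the claim follows. ∎

**Lemma 6.** For sufficiently small $\epsilon$,
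$$\mathcal D\Psi\le-\frac n{24}+O(n'+q),$$
where the implied constant does not depend on $\epsilon$.

*Proof.* A join can increase $\Psi_I$ in at most three cells of each length. Using the first bound in (8) for $r\le g$ and the second for $r>g$ gives
$$\partial_{jk}\Psi\le\frac2{\sqrt{m_j}}\sum_I\sum_{i\in G_j}e_{iI}+24 .$$
Consider any collection of terms of $\mathcal D\Psi$ with total weight $\omega_j$ at station $j$. Apply (7) to the occupied cells, with $w_i=\omega_j/\sqrt{m_j}$ for $i\in G_j$. The collection contributes at most
$$O\Big(\sqrt{(n+q)\textstyle\sum_j\omega_j^2}+\textstyle\sum_j\omega_j\Big).$$
The exploratory terms therefore contribute at most $O(\epsilon(n+q))$. The preferred terms of stations that are not isolated contribute at most $O(\sqrt{(n+q)n'})$.

It remains to treat the preferred join of an isolated station $j$. Write $d=d_j$ and $m=m_j$. The length $g$ of the join satisfies $d/2<g\le d$.

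Let $I^*$ be the cell that contains $x_j$ and has length $r\in(d/8,d/4]$. Near members satisfy $4r\le|x_j-y_i|\le9r$, so they have $h_{iI^*}=1$. Hence
$$\Psi_{I^*}\ge r\sqrt{(1-f_j)m}\ge\sqrt m\,d/9 .$$
Every other station is more than $d/2\ge2r$ from $x_j$, so the join empties this cell. Its contribution to $\partial_{j,j-1}\Psi$ is at most $-1/9$.

After the join, near members have $|x_{j-1}-y_i|\le d/500$, and far members obey (11). By (6), $\Psi_I$ can increase only in *small* cells, of length less than $d/1000$, or in *large* cells, of length more than $\Lambda d/20$.

The first bound in (8) shows that the small cells contribute at most $12/1000$ to $\partial_{j,j-1}\Psi$. For the large cells we use the second bound, whose terms $3\sqrt m\,g^2/r$ contribute at most $360/\Lambda$ in total. For small $\epsilon$, it follows that
$$\partial_{j,j-1}\Psi\le-\frac1{12}+\frac2{\sqrt m}\sum_{I\text{ large}}\sum_{i\in G_j}e_{iI}.\tag{13}$$

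Suppose that $e_{iI}>0$ in this sum. Then $d\le|I|$, and (6) shows that $y^\circ$ and $y_i$ lie within $11|I|$ of $I$ and at least $2|I|$ apart. Thus $I$ is 11-active for $Y$ alone. By Lemma 1, there are only $O(q)$ such cells on the whole road. By (7), the last terms of (13), summed over all isolated stations, total $O(\sqrt{nq})$.

Collecting the bounds,
$$\mathcal D\Psi\le-\frac{n-n'}{12}+O\Big(\epsilon(n+q)+\sqrt{(n+q)n'}+\sqrt{nq}\Big).$$
The claim follows from $\sqrt{uw}\le\eta u+w/\eta$ with a small absolute constant $\eta$. ∎

### C. Performance Guarantees

**Theorem 1 (Constant Competitive Ratio).** There are absolute constants $\epsilon,\kappa_0>0$ with the following property. Under Assumptions 1–3, the law (4)–(5) with $\kappa=\kappa_0U$ satisfies
$$\mathbb EJ\le C\,(J^*+N)$$
on every instance, where $C$ depends only on the physical parameters.

*Proof.* Let $W=\Phi+\epsilon^{3/4}\Psi$. Lemmas 5 and 6 give
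$$\mathcal DW\le\Big(6\epsilon-\frac{\epsilon^{3/4}}{24}\Big)n+\Big(O(\epsilon^{3/4})-\frac{\sqrt\epsilon}{128}\Big)n'+O_\epsilon(q+b).$$
Fix $\epsilon$ so small that the first coefficient is at most $-\epsilon$ and the second is at most zero. Then (9) holds with $\theta=\epsilon$ and absolute constants $A,A'$. Since $\sum_k\lambda_{jk}\le1+4\epsilon\le2$, Lemma 3 applies. ∎

Theorem 1 solves Problem 1. Its proof needs a very small $\epsilon$, so the resulting $\ell$ and $C$ are far too large to guide a practical design. If a logarithmic loss is acceptable, two neighbors and an explicit rate suffice.

**Theorem 2 (Adjacent Platoons Only).** Under Assumptions 1–3, suppose that all values $p_i(t_i^0)-\bar vt_i^0$ lie in an interval of length $\Delta\ge2$. Use (4) with $\kappa=U/24$, $\lambda_{j,j\pm1}=1$, and all other weights zero. Then
$$\mathbb EJ\le C\,(J^*\log\Delta+N),$$
where $C$ depends only on the physical parameters.

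*Proof.* All stations lie in an interval of length $\Delta'=\Delta+V^2/\bar a$. Choose a set $Y'$ of $O(q)$ points such that each point of $Y$ is within distance 1 of $Y'$. The measure $d\xi/(1+\operatorname{dist}(\xi,Y'))$ gives this interval mass $O(q\log\Delta')$.

If a gap of length $g$ has $\gamma_{j,j+1}<6$, then one of its ends $k$ satisfies $\max\{1,d_k\}<6g$. Throughout that gap, $1+\operatorname{dist}(\xi,Y')\le2+d_k+g\le19g$, so the gap has mass at least $1/19$. Hence there are $O(q\log\Delta')$ such gaps.

By Lemma 2(a), every other gap with two idle ends lowers the bound $\mathcal D\Phi\le2n$ by at least 3. Therefore
$$\mathcal D\Phi\le-n+6b+O(q\log\Delta').$$
Apply Lemma 3 with $\mu=0$, $\theta=1$, and $A=6$. ∎

## IV. The Cost of Never Accelerating

Our laws let vehicles accelerate for a benefit that may never arrive. In contrast, the controller of [1] always selects $a_i\le0$ [1, Lemma 1]. In our model, that restriction is incompatible with a constant ratio.

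**Theorem 3.** Under Assumptions 1–3, consider a nonanticipative law, possibly centralized and randomized, that always selects $a_i\le0$. Let $N$ be a power of two. Suppose that $\mathbb EJ\le\alpha J^*+\beta$ on every instance with $N$ vehicles, where $\alpha\ge1$ and $\beta$ may depend on $N$. Then $\alpha\ge cN^{1/4}$, where $c>0$ depends only on the physical parameters.

*Proof.* In instance $(\sigma,T)$, all vehicles enter at time 0 with speed $\bar v$ and spacing $\sigma\ge2$, and all exit at time $\sigma T$.

We first bound $J^*$. Let $k\le N$ be a power of two. In stage $u=0,\dots,\log_2k-1$, merge neighboring platoons of size $2^u$ in pairs, using the join of Definition 1. Up to constant factors, this stage lasts at most $2^{3u/2}\sigma$ and costs at most $N/2^u$ per unit time. Afterward, $N/k$ platoons cruise. Stopping this plan at the exit time gives, for a constant $C_1\ge c_3$,
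$$J^*\le C_1\sigma N\big(\sqrt k+T/k\big).\tag{14}$$

Let $k$ be the least power of two with $k\ge8\alpha C_1/c_3$, so that $k\le16\alpha C_1/c_3$. If $k>N$, the conclusion is immediate. Otherwise put $T_1=k^{3/2}$, and choose $\sigma$ so large that $\beta\le c_3\sigma T_1N/4$.

On instance $(\sigma,T_1)$, let $S$ count the vehicles whose speed at time $\sigma T_1$ is at most $\bar v-1/(2T_1)$. Speeds never increase, so each other vehicle drifts backward by less than $\sigma/2$ in the moving frame. These other vehicles remain at least one unit apart, and $q(Z)\ge N-S$ throughout. By (3) and (14),
$$c_3\sigma T_1(N-\mathbb ES)\le\frac{2\alpha C_1\sigma NT_1}{k}+\beta\le\frac{c_3\sigma T_1N}2 .$$
Thus $\mathbb ES\ge N/2$.

Now take $T>T_1$. The law behaves identically before time $\sigma T_1$, and the $S$ slow vehicles can never recover their speed. Using (3), and (14) with a single final platoon,
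$$c_3\sigma(T-T_1)\frac{N}{8k^3}\le\alpha C_1\sigma\big(N^{3/2}+T\big)+\beta .$$
Letting $T\to\infty$ gives $N\le8\alpha C_1k^3/c_3$. Since $k\le16\alpha C_1/c_3$, the claim follows. ∎

## V. Conclusion

For point vehicles with a common cruise speed, we showed that a decentralized law that uses no exit times matches the optimal excess energy in expectation, up to a constant factor and a constant per vehicle. Vehicles must be allowed to accelerate for this to be possible.

The result determines how the loss scales, but our constant is far from practical. Finding the best constant, and deciding whether two neighbors suffice to attain a constant ratio, remain open. So do the extensions to tight deadlines, different cruise speeds, and vehicles of positive length on a single lane.
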